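\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\cD{{\cal D}}
\def\cG{{\cal G}}
\def\var{\mathrm{var}}
\def\mmse{\mathrm{mmse}}

\title{Estimation of Bounded Signals from Quantized Noisy Samples:
the Exact Range of ``Precision Indifference''}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An arbitrary signal in $[-1,1]^n$ is observed in independent Gaussian noise through a fixed quantizer with $L\ge2$ levels. Distortion is the $q$-th power mean of the $n$ pointwise mean-squared errors. For $1\le q\le L$, we show that every estimator that uses unquantized samples, at a noise variance larger by a constant factor, can be replaced by one that uses the quantized samples. The replacement increases the distortion by at most a constant factor, at every signal simultaneously. Both constants depend only on the quantizer and the noise level. No smoothness, structure, or added dither is assumed. The statement is false for every $q$ outside $[1,L]$, even for minimax estimation over convex classes. For the maximum pointwise error, the worst penalty is $n^{1/L}$ up to a logarithmic factor. For sign samples and $q=1$, the critical unquantized noise variance is found exactly: it is the reciprocal of the Fisher information of one sign at the edge of the dynamic range. The estimators are shown to exist; efficient algorithms are not claimed.
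\end{abstract}

\begin{IEEEkeywords}
quantization, sampling, estimation, comparison of experiments
\end{IEEEkeywords}

\section{Introduction}

Suppose that an array of sensors measures a bounded field in independent Gaussian noise, and that each sensor has a coarse analog-to-digital converter (ADC). How much is lost to the ADC? Kumar and Prabhakaran~\cite{KP} considered a low-pass signal, oversampled by a factor $N$, with sufficiently strong noise or dither. They showed that the signs of the samples give a maximum pointwise mean-squared error of $O(1/N)$, the same order as unquantized samples. They called this \textit{precision indifference}, and asked whether it extends to other signal classes and whether the dither can be dropped.

This work treats all classes of bounded signals at once. Whether the principle holds in that generality depends on how the errors at different locations are combined, and the dividing line is the number of quantizer levels. Let $D_i$ be the mean-squared error at the $i$-th of $n$ sampling locations, and let $\cD_q=(\frac1n\sum_iD_i^q)^{1/q}$. Then $\cD_1$ is the average error and $\cD_\infty$ is the maximum error.

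\textit{Range of precision indifference:} Fix a Gaussian noise level and a quantizer with $L\ge2$ interval cells. Consider signals bounded by one, and allow a constant factor in the distortion and in the noise variance, both independent of $n$. Then the quantized samples can match every estimator based on unquantized samples, at every signal, in the distortion $\cD_q$, \textit{if and only if} $1\le q\le L$.

In particular, one bit per sample preserves the total squared error and the total fourth-power error, and no higher power. Any guarantee of these two kinds for a Gaussian denoiser of bounded signals therefore has a one-bit counterpart, up to the two constants. This includes guarantees that adapt to unknown smoothness, sparsity, or rank. For minimax estimation over a convex class, the factor in the noise variance is unnecessary. In contrast, no finite precision preserves the maximum error over all classes. The worst penalty for $\cD_\infty$ is $n^{1/L}$, up to a logarithmic factor.

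The threshold has a simple origin. On an interval of length $h$, the output probabilities of an $L$-level quantizer reproduce smooth functions with an error of order $h^L$. A sample that is known to within $h$ can thus hide about $h^{2L}$ nats from the quantizer. The difficult step is to show, for an arbitrary prior, that each hidden nat costs only a bounded amount of total distortion.

\textit{Prior art:} Reconstruction of smooth signals from signs of noisy samples goes back to Masry~\cite{Masry}. Three kinds of general comparison with Gaussian observations are known. Grama and Nussbaum~\cite{GN} proved asymptotic equivalence in Le Cam's sense for nonparametric generalized linear models. This covers all bounded losses but requires smoothness above $1/2$, a restriction that is real for equivalences of this type~\cite{BZ}. Li, Yi, and Neykov~\cite{LYN} expressed the minimax squared error of exponential-family regression over bounded star-shaped classes through local entropy, as in the Gaussian model. This essentially gives the one-bit, $q=1$ case of Corollary~\ref{cor:star} below. Channel universality theorems for low-rank estimation~\cite{KXZ} compare mutual informations at low signal-to-noise ratio, with an additive error that grows with the dimension. The comparison proved here is multiplicative, is free of the dimension, holds at each signal, and covers $q>1$. We know of no earlier result that identifies the threshold $q=L$.

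Several tools are borrowed. Passing from Bayes risks to a single dominating estimator is the classical argument of the comparison of experiments~\cite{Blackwell}. Swapping channels one site at a time comes from K\"orner and Marton~\cite{KM}. Using extra observations to remove the influence of side information is related to the pinning lemma~\cite{Montanari}. The lower bounds use priors with matching moments, as in~\cite{LNS}. The main new device is an interpolation between sensors that is controlled by a rate-distortion functional.

\textit{Notation:} Random signals are written in uppercase. The standard normal density and distribution function are $\varphi$ and $\Phi$. Mutual information $I$ is in nats. Expectation at a fixed signal $g$ is $\E_g$. The norm $\|\cdot\|_p$ is the unnormalized $\ell_p$ norm of a vector, and $\|\cdot\|_{L^p}$ is the norm of a random variable. The minimum total squared error in estimating $G$ from $R$ is $\mmse(G|R)$.

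\textit{Organization:} Sec.~\ref{sec:form} defines the sensors and the distortion, and Sec.~\ref{sec:back} collects the tools. Sec.~\ref{sec:est} contains the main result, Theorem~\ref{thm:main}, and the exact threshold for signs, Theorem~\ref{thm:sign}. Sec.~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Problem formulation}
\label{sec:form}

The signal is a vector $g\in[-1,1]^n$ of values at $n$ locations. Two kinds of observation will be compared. The \textit{perfect samples at level $s>0$} are
\begin{align}
Y_i=g_i+s^{-1/2}W_i,\qquad W_1,\dots,W_n\ \text{i.i.d.}\ {\cal N}(0,1).\nonumber
\end{align}
The \textit{quantized samples} $X_1,\dots,X_n$ are independent, take values in $\{1,\dots,L\}$, and satisfy $\P(X_i=x)=w_x(g_i)$. The functions $w_x$ describe the sensor and are known.

\begin{definition}
A sensor with $L\ge2$ outputs is \textit{regular} if $w_1,\dots,w_L$ are positive real-analytic functions on $\R$ with sum one, their Wronskian does not vanish on $[-1,1]$, and $F:=w_L$ has a positive derivative on $[-1,1]$.
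\end{definition}

The Wronskian condition says that no nontrivial linear combination of the $w_x$ has a zero of order $L$ in $[-1,1]$. There are two main examples.

\textit{An ADC in Gaussian noise:} Let $X_i$ be the cell containing $g_i+\sigma W_i$, where $\sigma>0$ and the thresholds $\tau_1<\dots<\tau_{L-1}$ are arbitrary. The $w_x$ span the same space as the constant and the functions $\Phi((u-\tau_j)/\sigma)$. The derivative of a nonconstant element of this space is $e^{-u^2/2\sigma^2}\sum_jc_je^{u\tau_j/\sigma^2}$ with $c\ne0$. By the Vandermonde determinant, it has no zero of order $L-1$. Hence the sensor is regular.

\textit{Repeated signs:} Let each location supply $N$ independent noisy signs. The number of positive signs is sufficient and takes $L=N+1$ values. The $w_x$ span the polynomials of degree at most $N$ in $\Phi(u/\sigma)$, so this sensor is also regular.

For an estimator $\hat g$, put $D_i(\hat g,g)=\E_g(\hat g_i-g_i)^2$ and
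\begin{align}
\cD_q(\hat g,g)=\Big(\frac1n\sum_{i=1}^nD_i(\hat g,g)^q\Big)^{1/q},\qquad
\cD_\infty(\hat g,g)=\max_iD_i(\hat g,g).\nonumber
\end{align}
Randomization and values outside $[-1,1]$ do not reduce any $D_i$.

\begin{definition}
The \textit{penalty} $\Pi_q(n,s)$ is the infimum of the numbers $C$ with the following property. For every estimator $\tilde g(Y)$ based on perfect samples at level $s$, there is an estimator $\hat g(X)$ such that
\begin{align}
\cD_q(\hat g,g)\le C\,\cD_q(\tilde g,g)\qquad\text{for all } g\in[-1,1]^n.\nonumber
\end{align}
\end{definition}

For a class $\cG\subset[-1,1]^n$, let $\cD_q^X(\cG)$ and $\cD_q^s(\cG)$ be the minimax values of $\cD_q$ with quantized samples and with perfect samples at level $s$. Then $\cD_q^X(\cG)\le\Pi_q(n,s)\,\cD_q^s(\cG)$. A penalty that is bounded in $n$ thus gives precision indifference for every class. Lowering $s$ cannot increase the penalty, since an estimator can add noise to its samples.

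\section{Background}
\label{sec:back}

The first lemma reduces the construction of an estimator to a statement about priors.

\begin{lemma}
\label{lem:minimax}
Let $p\ge1$ and $b:[-1,1]^n\to[0,\infty)$. Suppose that for every finitely supported random signal $G$, some $[-1,1]^n$-valued estimator satisfies $\E\|\hat g(X)-G\|_p^p\le\E\,b(G)$. Then one estimator satisfies $\E_g\|\hat g(X)-g\|_p^p\le b(g)$ for all $g$.
\end{lemma}
\begin{IEEEproof}
Since $X$ takes finitely many values, these estimators form a compact convex set. The risk at each $g$ is convex and continuous on it. By the minimax theorem~\cite{Sion}, the required inequalities can be met on any finite set of signals. By compactness, they can all be met at once.
\end{IEEEproof}

The second lemma is the only use of the Wronskian in the upper bound.

\begin{lemma}
\label{lem:match}
For a regular sensor there is $\Lambda\ge1$ with the following property. For every integer $k\ge1$ and every $m\in[-1,1]$, one can write
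\begin{align}
(u/2)^k=\sum_{x=1}^Lc_k(x)w_x(u)+r_k(u),\qquad |c_k(x)|\le\Lambda,\quad
|r_k(u)|\le\Lambda\Big(\frac{|u-m|}2\Big)^L\nonumber
\end{align}
for $u\in[-1,1]$. Here $c_k$ and $r_k$ depend on $m$.
\end{lemma}
\begin{IEEEproof}
The derivatives of $(u/2)^k$ of orders $0,\dots,L$ are at most $k^L2^{-k}$ in modulus on $[-1,1]$, and this is bounded in $k$. The Wronskian matrix has a uniformly bounded inverse on $[-1,1]$. Choose $c_k$ to match the derivatives of orders $0,\dots,L-1$ at $m$, and apply Taylor's theorem.
\end{IEEEproof}

Bonami's two-point inequality~\cite[Ch.~9--10]{OD} states that $\frac12|a+b|^p+\frac12|a-b|^p\le(a^2+(p-1)b^2)^{p/2}$ for real $a,b$ and $p\ge2$. By convexity, every zero-mean random variable $\eta$ with $|\eta|\le b$ then satisfies
\begin{align}
\|a+\eta\|_{L^p}\le\big(a^2+(p-1)b^2\big)^{1/2}.\label{eq:bonami}
\end{align}
Pinsker's inequality~\cite{CT} will be used in the following form: for an event $A$ determined by $X$,
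\begin{align}
I(Z;X)\ge2\,\E\big(\P(A|Z)-\P(A)\big)^2.\label{eq:pinsker}
\end{align}

\section{Estimation of bounded signals}
\label{sec:est}

Fix a regular sensor. In the first two subsections, $1\le q\le L$ and $p=2q$. The perfect samples are first replaced by an auxiliary sensor that tosses coins. The coins are then replaced by the quantized samples.

\subsection{From perfect samples to coins}

Let $0<\epsilon\le1$. On input $u$, the \textit{coin sensor} outputs a pair $\Xi=(K,\xi)$, where
\begin{align}
\P(K=k)=2^{-k}\quad(k\ge1),\qquad \xi\in\{-1,1\},\qquad \E[\xi\,|\,K=k]=\epsilon(u/2)^k.\nonumber
\end{align}
For $t,\rho\ge0$ with $t+\rho\le1$, define the \textit{mixed observation} $R=(R_1,\dots,R_n)$ with parameters $(t,\rho)$. Independently at each location, $R_i$ is a quantized sample $X_i$ with probability $t$, a coin $\Xi_i$ with probability $\rho$, and a blank otherwise. The type of each $R_i$ is visible and is independent of the signal.

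\begin{proposition}[Coins dominate perfect samples]
\label{prop:coins}
Let $s=\frac1{25}\log\big(1+\frac{\epsilon^2}{64(2L-1)}\big)$. For every estimator $\tilde g(Y)$ at level $s$, there is an estimator $g'(R)$, based on the mixed observation with parameters $(0,1/4)$, such that
\begin{align}
\E_g|g'_i-g_i|^{p}\le D_i(\tilde g,g)^{q}\qquad\text{for all } i\text{ and } g.\nonumber
\end{align}
\end{proposition}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

\subsection{Estimation with quantized samples}

Let $G$ have a finitely supported law $\pi$ on $[-1,1]^n$. Define
\begin{align}
V(\pi)=\inf_{Z,\zeta}\Big\{I(G;Z)+\E\|G-\zeta(Z)\|_p^p\Big\}.\nonumber
\end{align}
The infimum is over countably valued $Z$, jointly distributed with $G$, and over maps $\zeta$ into $[-1,1]^n$. In words, $V$ is the least cost of estimation when side information can be bought at one unit per nat. For a countably valued observation $R$ with posterior law $\pi_R$, put
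\begin{align}
V(G|R)=\E\,V(\pi_R)=\inf_{Z,\zeta}\Big\{I(G;Z|R)+\E\|G-\zeta(Z,R)\|_p^p\Big\},\nonumber
\end{align}
where $Z$ may now depend on both $G$ and $R$. Taking $Z$ constant shows that $V(G|R)$ is at most the Bayes risk given $R$.

\begin{lemma}
\label{lem:V}
For any countably valued $R$ and $S$,
\begin{align}
V(G|R,S)\le V(G|R)\le V(G|R,S)+I(G;S|R).\nonumber
\end{align}
\end{lemma}
\begin{IEEEproof}
For the first inequality, take a candidate $Z$ for $V(G|R)$ and generate it independently of $S$ given $(G,R)$. The chain rule gives
\begin{align}
I(G;Z|R,S)=I(G;Z|R)-I(Z;S|R).\label{eq:chain}
\end{align}
For the second, if $Z$ is a candidate for $V(G|R,S)$, use $(Z,S)$ as a candidate for $V(G|R)$.
\end{IEEEproof}

Three quantities are attached to a law $\pi$ and a location $i$:
\begin{align}
a_i(\pi)=V(\pi)-V(G|X_i),\qquad b_i(\pi)=V(\pi)-V(G|\Xi_i),\qquad e_i(\pi)=\E|G_i-m_i|^p.\nonumber
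\end{align}
Here $m_i\in[-1,1]$ is defined by $F(m_i)=\E F(G_i)$. The first two quantities are the gains from a fresh quantized sample and from a fresh coin, and are nonnegative. The third is the current error.

\begin{lemma}
\label{lem:key}
There are $M\ge1$ and $\epsilon\in(0,1]$, depending only on the sensor, such that for all $n$, all $\pi$, and all $2\le p\le2L$,
\begin{align}
b_i(\pi)&\le a_i(\pi)+\frac{e_i(\pi)}{4M}&&\text{for every } i,\label{eq:swap}\\
\sum_{i\in A}e_i(\pi)&\le M\Big(V(\pi)+\sum_{i\in A}a_i(\pi)\Big)&&\text{for every } A\subset\{1,\dots,n\}.\label{eq:pin}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

Inequality (\ref{eq:swap}) says that a quantized sample can stand in for a coin at a price proportional to the current error. It uses $p\le2L$. Inequality (\ref{eq:pin}) says that the current error is controlled by $V$ unless quantized samples are still making rapid progress. It uses $p\ge2$. From now on, $M$ and $\epsilon$ are as in the lemma.

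\begin{proposition}[Quantized samples dominate coins]
\label{prop:interp}
For every finitely supported $G$, let $B_X=\inf_{\hat g}\E\|\hat g(X)-G\|_p^p$. Let $B_\Xi$ be the same Bayes risk for the mixed observation with parameters $(0,1/4)$. Then $B_X\le11M\,B_\Xi$.
\end{proposition}
\begin{IEEEproof}
Let $R$ have parameters $(t,\rho)$, and put $\Psi(t,\rho)=V(G|R)$. Let $R^{(i)}$ be $R$ with the $i$-th entry removed. Write $\bar a=\sum_i\E\,a_i(\pi_{R^{(i)}})$, and define $\bar b$ and $\bar e$ in the same way. Conditioning on the type of $R_i$ gives
\begin{align}
\Psi=(1-t-\rho)V(G|R^{(i)})+t\,V(G|R^{(i)},X_i)+\rho\,V(G|R^{(i)},\Xi_i).\nonumber
\end{align}
Thus $\Psi$ is affine in the parameters of each single location. It is therefore a polynomial in $(t,\rho)$, with
\begin{align}
\partial_t\Psi=-\bar a,\qquad\partial_\rho\Psi=-\bar b.\nonumber
\end{align}

Apply (\ref{eq:pin}) to the posterior $\pi_R$, with $A$ the set of blank locations, and take expectations. The event that $i$ is blank has probability $1-t-\rho$ and is independent of $R^{(i)}$. On this event $\pi_R=\pi_{R^{(i)}}$. Hence $(1-t-\rho)\bar e\le M(\Psi+(1-t-\rho)\bar a)$, and so
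\begin{align}
\bar e\le M(4\Psi+\bar a)\qquad\text{whenever } t+\rho\le3/4.\label{eq:ebar}
\end{align}
In the same region, (\ref{eq:swap}) gives $\bar b\le\bar a+\bar e/(4M)\le2\bar a+\Psi$.

First remove the coins. Along the path $(t,\rho)=(2x,\frac14-x)$, $0\le x\le\frac14$,
\begin{align}
\frac{d\Psi}{dx}=-2\bar a+\bar b\le\Psi.\nonumber
\end{align}
Therefore $\Psi(\frac12,0)\le e^{1/4}\Psi(0,\frac14)\le e^{1/4}B_\Xi$.

Next remove the side information. When $\rho=0$, the centers $m_i$ of the laws $\pi_{R^{(i)}}$ form a randomized estimator based on $X$. Hence $\bar e\ge B_X$. Also, $\Psi(t,0)$ is nonnegative and nonincreasing in $t$. Integrating (\ref{eq:ebar}) over $\frac12\le t\le\frac34$ gives
\begin{align}
\tfrac14B_X\le M\Big(\Psi(\tfrac12,0)+\Psi(\tfrac12,0)-\Psi(\tfrac34,0)\Big)\le2M\,\Psi(\tfrac12,0).\nonumber
\end{align}
Since $8e^{1/4}<11$, the result follows.
\end{IEEEproof}

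\subsection{The range of the principle}

The converse uses many small samples to carry one bit that the quantizer cannot read.

\begin{proposition}[Failure outside $1\le q\le L$]
\label{prop:lower}
Fix a regular sensor and any $s>0$.
\begin{itemize}
\item[(a)] If $0<q<1$ or $L<q\le\infty$, then the ratio $\cD_q^X(\cG)/\cD_q^s(\cG)$ is unbounded over dimensions $n$ and convex classes $\cG\subset[-1,1]^n$.
\item[(b)] There is $c>0$ such that, for all large $n$, some $\cG\subset[-1,1]^n$ satisfies $\cD_q^X(\cG)\ge c\,n^{1/L-1/q}(\log n)^{-1/L}\,\cD_q^s(\cG)>0$ for every $L<q\le\infty$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

The three propositions combine into the main result.

\begin{theorem}[Range of precision indifference]
\label{thm:main}
For every regular sensor with $L$ outputs, there are constants $s_0>0$ and $C<\infty$, depending only on the sensor, for which the following hold.
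\begin{itemize}
\item[(i)] Let $1\le q\le L$. For every $n$ and every estimator $\tilde g(Y)$ at level $s_0$, there is an estimator $\hat g(X)$ with
\begin{align}
\sum_{i=1}^n\E_g|\hat g_i-g_i|^{2q}\le C\sum_{i=1}^n\big(\E_g|\tilde g_i-g_i|^2\big)^q\qquad\text{for all } g\in[-1,1]^n.\label{eq:main}
\end{align}
In particular, $\Pi_q(n,s_0)\le C$.
\item[(ii)] For $L<q\le\infty$, there is $c>0$ such that, for all large $n$,
\begin{align}
c\,n^{1/L-1/q}(\log n)^{-1/L}\le\Pi_q(n,s_0)\le C\,n^{1/L-1/q}.\nonumber
\end{align}
\item[(iii)] If $0<q\le\infty$ and $q\notin[1,L]$, then $\sup_n\Pi_q(n,s)=\infty$ for every $s>0$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Take $C=11M$, and let $s_0$ be the level in Proposition~\ref{prop:coins}. For every finitely supported $G$, Propositions~\ref{prop:coins} and~\ref{prop:interp} give $B_X\le C\,\E\sum_iD_i(\tilde g,G)^q$. Lemma~\ref{lem:minimax} then yields (\ref{eq:main}). By Jensen's inequality, the left side of (\ref{eq:main}) is at least $\sum_iD_i(\hat g,g)^q$. This proves (i).

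For $q>L$ one has $\cD_L\le\cD_q\le n^{1/L-1/q}\cD_L$. So the upper bound in (ii) follows from (i) with exponent $L$. The remaining claims follow from Proposition~\ref{prop:lower}.
\end{IEEEproof}

By Jensen's inequality, (\ref{eq:main}) also implies $\E_g\|\hat g-g\|_p^p\le C\,\E_g\|\tilde g-g\|_p^p$ for $p=2q\in[2,2L]$.

\begin{corollary}[Equal noise levels]
\label{cor:star}
Consider an $L$-level ADC in Gaussian noise of variance $\sigma^2$. There is $C'$, depending only on the ADC and $\sigma$, such that for every $n$, every convex or star-shaped $\cG\subset[-1,1]^n$, and every $1\le q\le L$,
\begin{align}
\cD_q^{1/\sigma^2}(\cG)\le\cD_q^X(\cG)\le C'\,\cD_q^{1/\sigma^2}(\cG).\nonumber
\end{align}
No such constant exists for any $q$ outside $[1,L]$.
\end{corollary}
\begin{IEEEproof}
The first inequality holds because $X$ is a function of the perfect samples. For the second, assume $s_0\le\sigma^{-2}$ and put $\theta=\sigma\sqrt{s_0}\le1$. Let $\cG$ be star-shaped about $g^0$. If $Y$ has level $s_0$, then $g^0+\theta(Y-g^0)$ is a perfect observation, with noise variance $\sigma^2$, of $g^0+\theta(g-g^0)\in\cG$. Rescaling an estimator gives $\cD_q^{s_0}(\cG)\le\theta^{-2}\cD_q^{1/\sigma^2}(\cG)$. Now apply Theorem~\ref{thm:main}(i). The last claim is Proposition~\ref{prop:lower}(a).
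\end{IEEEproof}

For stationary signals, the average error and the pointwise error coincide.

\begin{corollary}[Stationary signals]
\label{cor:stat}
Let $(G_i)_{i\in\mathbb Z}$ be a strictly stationary sequence with $|G_i|\le1$, observed at every $i$ by a regular sensor. With $Y$ at level $s_0$,
\begin{align}
\mmse(G_0|X)\le C\,\mmse(G_0|Y).\nonumber
\end{align}
If the spectral measure of the sequence $(\E G_0G_k)_k$ is carried by a Borel set $\Omega$ of normalized Lebesgue measure $1/N$, then $\mmse(G_0|X)\le C/(s_0N)$.
\end{corollary}
\begin{IEEEproof}
Take a sliding estimator that uses $Y_{i-k},\dots,Y_{i+k}$ and has mean-squared error $D$. Use it on a block of $n$ locations, with the estimate zero at the $2k$ boundary locations. Averaging (\ref{eq:main}) with $q=1$ over $G$ gives $n\,\mmse(G_0|X)\le C(nD+2k)$. Let $n\to\infty$, and then optimize the estimator and let $k\to\infty$. For the second claim, the ideal filter with passband $\Omega$ preserves the signal and passes noise of power $1/(s_0N)$.
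\end{IEEEproof}

\subsection{The exact price of single-bit quantization}

The level $s_0$ obtained above is far from optimal. For signs and average distortion, the critical level can be found exactly. Let $X_i$ be the sign of $g_i+\sigma W_i$. The Fisher information of one sign at $g_i=\pm1$ is
\begin{align}
s_*=\frac{\varphi(1/\sigma)^2}{\sigma^2\,\Phi(1/\sigma)\big(1-\Phi(1/\sigma)\big)}.\nonumber
\end{align}

\begin{theorem}[Critical level for signs]
\label{thm:sign}
For sign samples with any $\sigma>0$, the following hold.
\begin{itemize}
\item[(i)] If $s<s_*$, then $\Pi_1(n,s)\le(\sigma^{-2}-s)/(s_*-s)$ for all $n$.
\item[(ii)] If $s>s_*$, then $\Pi_1(n,s)\to\infty$ as $n\to\infty$.
\item[(iii)] As $\sigma\to\infty$, the level $s=(1-\frac1\sigma)\frac2{\pi\sigma^2}$ gives $\sup_n\Pi_1(n,s)\le1+O(1/\sigma)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~D.
\end{IEEEproof}

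\subsection{Remarks on the results}

\subsubsection{Oversampling can be traded for precision} A $b$-bit ADC preserves $\cD_q$ exactly for $1\le q\le2^b$. By the second example in Sec.~\ref{sec:form}, so do $2^b-1$ independent signs at each location. For noiseless bandlimited signals, the bit-conservation principle~\cite{KIR} also exchanges about $2^b$ one-bit samples for one $b$-bit sample. It was observed in~\cite{KP} that noise removes this tradeoff from the distortion law for low-pass signals. Over all bounded signals the tradeoff survives, as the range of distortion measures that are preserved.

\subsubsection{Constant signals are the worst case} The authors of~\cite{KP} motivated their principle by the estimation of one constant. The proof of Theorem~\ref{thm:sign}(ii) uses only two constant signals. Part (i) shows that no bounded signal model requires a lower critical level than they do. Part (iii) shows that, in strong noise, the familiar factor $2/\pi$ in signal-to-noise ratio is asymptotically sufficient, uniformly over dimensions, estimators, and bounded signals.

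\subsubsection{Scope} The bound of~\cite{KP} on the maximum error uses the structure of low-pass signals. Theorem~\ref{thm:main} neither contains nor contradicts it, but shows that it cannot extend to all convex classes. Corollary~\ref{cor:stat} gives the $O(1/N)$ law at the sampling locations for every bounded stationary signal with occupied bandwidth $1/N$, for any spectrum and any $\sigma>0$, without dither. The lower bounds concern a fixed memoryless sensor. They do not cover feedback, or random thresholds that are revealed to the estimator.

\section{Conclusions and future work}
\label{sec:concl}

Up to constants in the distortion and the noise variance, an $L$-level ADC in Gaussian noise is as good as an infinitely precise one on all bounded signals exactly when the distortion exponent satisfies $1\le q\le L$. Above this range, the worst penalty grows as $n^{1/L-1/q}$, up to a logarithmic factor.

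Three questions remain. The estimators come from a minimax argument, and it is not known whether an efficient denoiser always has an efficient quantized counterpart. The critical level was found only for signs and $q=1$, and the behavior at $s=s_*$ is open. Finally, the logarithmic gap in Theorem~\ref{thm:main}(ii) has not been closed.

\begin{thebibliography}{99}
\bibitem{KP} A.~Kumar and V.~M. Prabhakaran, ``Estimation of bandlimited signals in additive Gaussian noise: a `precision indifference' principle,'' arXiv preprint, Nov. 2012.
\bibitem{Masry} E.~Masry, ``The reconstruction of analog signals from the sign of their noisy samples,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, pp. 735--745, 1981.
\bibitem{GN} I.~Grama and M.~Nussbaum, ``Asymptotic equivalence for nonparametric generalized linear models,'' \emph{Probab. Theory Related Fields}, vol.~111, pp. 167--214, 1998.
\bibitem{BZ} L.~D. Brown and C.-H. Zhang, ``Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2,'' \emph{Ann. Statist.}, vol.~26, pp. 279--287, 1998.
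\bibitem{LYN} Y.~Li, G.~Yi, and M.~Neykov, ``Minimaxity and efficiency in exponential family regression: from star-shaped to convex constraints,'' arXiv:2503.10794.
\bibitem{KXZ} F.~Krzakala, J.~Xu, and L.~Zdeborov\'a, ``Mutual information in rank-one matrix estimation,'' arXiv:1603.08447.
\bibitem{Blackwell} D.~Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol.~24, pp. 265--272, 1953.
\bibitem{KM} J.~K\"orner and K.~Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}. North-Holland, 1977, pp. 411--423.
\bibitem{Montanari} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{European Trans. Telecommun.}, vol.~19, pp. 385--403, 2008.
\bibitem{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny, ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probab. Theory Related Fields}, vol.~113, pp. 221--253, 1999.
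\bibitem{Sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, pp. 171--176, 1958.
\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\bibitem{KIR} A.~Kumar, P.~Ishwar, and K.~Ramchandran, ``High-resolution distributed sampling of bandlimited fields with low-precision sensors,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp. 476--492, 2011.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp. 1261--1282, 2005.
\bibitem{GWSV} D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Estimation in Gaussian noise: properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp. 2371--2385, 2011.
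\end{thebibliography}

\section{Appendix}

\subsection{Coins dominate perfect samples}

Consider one location first. For a bounded measurable $f:\R\to\R$, define the entire function
\begin{align}
\bar f(z)=\sqrt{\frac s{2\pi}}\int f(y)\,e^{-s(y-z)^2/2}\,dy=\sum_{k\ge0}\beta_kz^k.\nonumber
\end{align}
Fix $u\in[-1,1]$, let $Y\sim{\cal N}(u,1/s)$, and put $v^2=\var f(Y)$. Then $\bar f(z)=\E[f(Y)\ell_z]$, where $\ell_z=\exp\big(s(z-u)(Y-u)-s(z-u)^2/2\big)$. A Gaussian integral gives $\E\ell_z=1$ and $\E|\ell_z-1|^2=e^{s|z-u|^2}-1$. By the Cauchy--Schwarz inequality,
\begin{align}
|\bar f(z)-\bar f(u)|\le v\sqrt{e^{s|z-u|^2}-1}.\nonumber
\end{align}
Cauchy's estimate on the circle $|z|=4$ now gives $|\beta_k|\le4^{-k}v\sqrt{e^{25s}-1}$ for $k\ge1$.

Define a function $Tf$ of the mixed observation with parameters $(0,1/4)$ by
\begin{align}
Tf(\text{blank})=\beta_0,\qquad Tf(k,\xi)=\beta_0+4^{k+1}\beta_k\,\xi/\epsilon.\nonumber
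\end{align}
The operator $T$ is linear, preserves constants, and does not depend on $u$. At input $u$,
\begin{align}
\E\,Tf=\beta_0+\frac14\sum_{k\ge1}2^{-k}\,4^{k+1}\beta_k\,(u/2)^k=\bar f(u).\nonumber
\end{align}
Moreover $|Tf-\beta_0|\le4v\sqrt{e^{25s}-1}/\epsilon$. Hence, by the choice of $s$,
\begin{align}
|Tf-\bar f(u)|\le\frac{8v\sqrt{e^{25s}-1}}\epsilon=\frac v{\sqrt{2L-1}}.\nonumber
\end{align}
Since $p\le2L$, inequality (\ref{eq:bonami}) shows that, at every input $u$,
\begin{align}
\|Tf\|_{L^p}\le\big(\bar f(u)^2+v^2\big)^{1/2}=\|f(Y)\|_{L^2}.\label{eq:hyper}
\end{align}

For each output value, $T$ integrates $f$ against an integrable kernel. So $T$ can be applied to each variable of a bounded function on $\R^n$, and (\ref{eq:hyper}) tensorizes in the usual way. For two variables, using (\ref{eq:hyper}), then Minkowski's inequality with $p\ge2$, and then (\ref{eq:hyper}) again,
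\begin{align}
\|T_1T_2f\|_{L^p}\le\big\|\,\|T_2f\|_{L^2(Y_1)}\big\|_{L^p(R_2)}\le\big\|\,\|T_2f\|_{L^p(R_2)}\big\|_{L^2(Y_1)}\le\|f\|_{L^2}.\nonumber
\end{align}
The general case follows by induction.

Clip $\tilde g$ to $[-1,1]^n$ and put $g'_i=T^{\otimes n}\tilde g_i$. Applying the tensorized bound to $f=\tilde g_i-g_i$ gives $\E_g|g'_i-g_i|^p\le D_i(\tilde g,g)^{p/2}$. Clipping $g'$ to $[-1,1]^n$ preserves this bound.

\subsection{The two inequalities for the potential $V$}

\textit{Proof of (\ref{eq:pin}).} Let $0<\gamma\le F'\le\Gamma$ on $[-1,1]$. Choose $(Z,\zeta)$ within $\eta>0$ of the infimum defining $V(\pi)$, and generate $Z$ independently of $X$ given $G$. Using the same pair in $V(G|X_i)$, identity (\ref{eq:chain}) gives
\begin{align}
I(Z;X_i)\le a_i+\eta.\nonumber
\end{align}
Put $f_i=\E[F(G_i)|Z]=\P(X_i=L|Z)$. Its mean is $F(m_i)$. Since $|f_i-F(m_i)|\le1$ and $p\ge2$, inequality (\ref{eq:pinsker}) gives
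\begin{align}
\E|f_i-F(m_i)|^p\le\E(f_i-F(m_i))^2\le a_i+\eta.\nonumber
\end{align}
Conditional expectation is a contraction in $L^p$, so
\begin{align}
\|F(G_i)-f_i\|_{L^p}\le2\|F(G_i)-F(\zeta_i(Z))\|_{L^p}\le2\Gamma\,\|G_i-\zeta_i(Z)\|_{L^p}.\nonumber
\end{align}
Combining the last two bounds,
\begin{align}
\gamma^pe_i\le\E|F(G_i)-F(m_i)|^p\le2^{p-1}\Big((2\Gamma)^p\,\E|G_i-\zeta_i(Z)|^p+a_i+\eta\Big).\nonumber
\end{align}
Sum over $i\in A$, use $\E\|G-\zeta(Z)\|_p^p\le V(\pi)+\eta$, and let $\eta\to0$. This proves (\ref{eq:pin}) with
\begin{align}
M=\max_{2\le p\le2L}2^{p-1}\gamma^{-p}\max\{1,(2\Gamma)^p\}\ge1.\nonumber
\end{align}
This constant does not depend on the coin sensor.

\textit{Proof of (\ref{eq:swap}).} Set $\epsilon=1/(2\Lambda\sqrt M)$, and apply Lemma~\ref{lem:match} with $m=m_i$. Couple $X_i$ and $\Xi_i=(K,\xi)$ as follows. Given $G$, draw $X_i$ and $K$ independently. Then draw $\xi\in\{-1,1\}$ with conditional mean
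\begin{align}
\epsilon\,c_K(X_i)+\epsilon\,r_K(G_i).\nonumber
\end{align}
Each term is at most $1/2$ in modulus, so this is possible. Averaging over $X_i$ gives the mean $\epsilon(G_i/2)^K$. Hence $\Xi_i$ has the correct law given $G$.

To bound $I(G;\Xi_i|X_i)$, compare with the reference law under which $\xi$ has mean $\epsilon c_K(X_i)$. That law does not involve $G$. The relative entropy between signs with means $\alpha$ and $\alpha'$ is at most their chi-square divergence, which is $(\alpha-\alpha')^2/(1-\alpha'^2)$. Therefore
\begin{align}
I(G;\Xi_i|X_i)\le\frac43\,\epsilon^2\Lambda^2\,\E\Big(\frac{|G_i-m_i|}2\Big)^{2L}\le\epsilon^2\Lambda^2\,\E|G_i-m_i|^p=\frac{e_i}{4M}.\nonumber
\end{align}
The second step uses $|G_i-m_i|\le2$ and $2\le p\le2L$. Finally, Lemma~\ref{lem:V} gives
\begin{align}
V(G|X_i)\le V(G|X_i,\Xi_i)+I(G;\Xi_i|X_i)\le V(G|\Xi_i)+\frac{e_i}{4M},\nonumber
\end{align}
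which is (\ref{eq:swap}).

\subsection{Failure outside $1\le q\le L$}

\textit{Two laws that the sensor cannot distinguish.} The functions $w_x$ are linearly independent and bounded on $\R$. So the $L+1$ analytic functions $w_1(u),\dots,w_L(u),u$ are linearly independent, and their Wronskian is nonzero at some $u_0\in(-1,1)$.

For small $h\in(0,1)$, let $\Delta_k$, $0\le k\le L$, be the divided difference on the nodes $u_0+jh/L$, $0\le j\le k$. It is a signed measure of total variation $O(h^{-L})$, and $\Delta_kf\to f^{(k)}(u_0)/k!$ as $h\to0$. Hence the matrix of the $\Delta_k$ applied to the $L+1$ functions tends to an invertible matrix. Some combination $\nu$ of the $\Delta_k$, with bounded coefficients, therefore satisfies
\begin{align}
\int w_x\,d\nu=0\quad(1\le x\le L),\qquad\int u\,d\nu=1.\nonumber
\end{align}
Since $\sum_xw_x=1$, the measure $\nu$ has total mass zero. Normalize its positive and negative parts to probability laws $\mu_+$ and $\mu_-$ on $[u_0,u_0+h]$. They produce the same output distribution. Their means can be written as $\bar u\pm\delta$, with $\delta\ge c_1h^L$ and $c_1>0$ independent of $h$.

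\textit{The classes.} Let $n=n_1+n_2$. The first $n_1$ locations are called carriers and the others targets. Put
\begin{align}
\beta(g)=\frac1{2n_1\delta}\sum_{i\le n_1}(g_i-\bar u),\qquad\kappa=n_1\delta^2,\nonumber
\end{align}
and assume $\kappa\ge4$. In both classes below, the carriers lie in $[u_0,u_0+h]$.
\begin{itemize}
\item In $\cG_1$, $|\beta(g)|\le1$ and every target equals $\beta(g)/\sqrt{n_2}$. This class is convex.
\item In $\cG_2$, $n_2=1$, $|\beta(g)|\ge1/4$, and the target equals the sign of $\beta(g)$.
\end{itemize}

\textit{Quantized samples.} Draw a fair sign $B$, and draw the carriers i.i.d.\ from $\mu_B$. Given $B$, the variable $\beta$ has mean $B/2$ and variance at most $1/(16\kappa)$. So the event $A=\{|\beta-B/2|\le1/4\}$ has probability at least $3/4$. On $A$, set the targets as the class prescribes. They then have sign $B$ and modulus at least $1/(4\sqrt{n_2})$, and the sum of their squares is at most one. Off $A$, set them to zero. Let $\P$ be the resulting joint law of $B$, the carriers, and $X$. Let $\P_0$ be the same law with the target outputs generated from input zero.

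Under $\P_0$, the sign $B$ is independent of $X$. For any estimator and any target $i$, the event $E_i=A\cap\{B\hat g_i(X)\le0\}$ thus has $\P_0(E_i)\ge1/4$. Positivity and smoothness of the $w_x$ give a constant $C_0$ with
\begin{align}
\sum_x\frac{w_x(0)^2}{w_x(u)}=1+\sum_x\frac{(w_x(0)-w_x(u))^2}{w_x(u)}\le1+C_0u^2\qquad(|u|\le1).\nonumber
\end{align}
Hence $\E(d\P_0/d\P)^2\le e^{C_0}$. By the Cauchy--Schwarz inequality, $\P(E_i)\ge c_0:=e^{-C_0}/16$. Averaging over the targets and the prior, some $g$ in the class satisfies
\begin{align}
\sum_{i>n_1}\P_g\Big(|\hat g_i-g_i|\ge\frac1{4\sqrt{n_2}}\Big)\ge c_0n_2.\nonumber
\end{align}
For this $g$, using $x^q\ge x$ on $[0,1]$ when $q\le1$ and Jensen's inequality when $q\ge1$,
\begin{align}
\sum_iD_i(\hat g,g)^q\ge16^{-q}c_0^{\max(q,1)}\,n_2^{1-q}.\label{eq:low}
\end{align}
When $n_2=1$, the error at the target is at least $c_0/16$.

\textit{Perfect samples.} Estimate each carrier by $u_0$, with squared error at most $h^2$. The statistic $\beta(Y)$ is Gaussian with mean $\beta(g)$ and variance $1/(4\kappa s)$.

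For (a), use $\cG_1$ and estimate each target by $\beta(Y)/\sqrt{n_2}$. Then
\begin{align}
\sum_iD_i(\tilde g,g)^q\le n_1h^{2q}+n_2^{1-q}(4\kappa s)^{-q}.\nonumber
\end{align}
Fix $\kappa_0\ge4$ and take $n_1=\lceil\kappa_0/\delta^2\rceil=O(\kappa_0h^{-2L})$. The ratio of the last bound to (\ref{eq:low}) is
\begin{align}
O\big(\kappa_0\,h^{2q-2L}\,n_2^{q-1}+\kappa_0^{-q}\big).\nonumber
\end{align}
If $L<q<\infty$, take $n_2=1$ and let $h\to0$. If $q<1$, fix $h$ and let $n_2\to\infty$. In both cases the first term vanishes, and then $\kappa_0$ can be taken large. If $q=\infty$, take $n_2=1$. The maximum error is then at most $\max\{h^2,1/(4\kappa_0s)\}$, which can be made arbitrarily small compared with $c_0/16$.

For (b), use $\cG_2$ with $n_1=n-1$, and estimate the target by the sign of $\beta(Y)$. Its mean-squared error is at most $4e^{-\kappa s/8}$. Take $h=(C_1\log n/n)^{1/(2L)}$, with $C_1$ so large that $\kappa\ge\max\{4,(8/s)\log n\}$ for all large $n$. Then every $D_i$ is at most $h^2$ for large $n$, so $\cD_q^s(\cG_2)\le h^2$. This minimax value is positive because the class has more than one point. On the other hand, $\cD_q^X(\cG_2)\ge n^{-1/q}c_0/16$. This proves (b).

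\subsection{The critical level for signs}

\textit{A scalar inequality.} Put $\lambda=\varphi/(\Phi(1-\Phi))$, which is an even function. We claim that
\begin{align}
(\log\lambda)'(x)\le x/2\qquad(x>0).\label{eq:lam}
\end{align}
With $\omega=2\Phi-1$, one has $(\log\lambda)'=-x+4\varphi\omega/(1-\omega^2)$. So (\ref{eq:lam}) is equivalent to $H:=3(1-\omega^2)-8\varphi\omega/x\ge0$. Differentiation gives
\begin{align}
H'=\frac{4\varphi}{x^2}\,k,\qquad k=(2-x^2)\omega-4x\varphi,\qquad k'=-2x(\omega-x\varphi).\nonumber
\end{align}
Since $\omega\ge2x\varphi$ and $k(0)=0$, we have $k\le0$. Thus $H$ decreases to $H(\infty)=0$, which proves the claim.

Let $d(u,v)$ be the relative entropy between the laws of a sign at inputs $u,v\in[-1,1]$. Put $x_\alpha=(u+\alpha(v-u))/\sigma$. Integrating $\partial_vd=\sigma^{-1}(\Phi(v/\sigma)-\Phi(u/\sigma))\lambda(v/\sigma)$ gives
\begin{align}
d(u,v)=\frac{(u-v)^2}{\sigma^2}\iint_{0<\alpha<\alpha'<1}\varphi(x_\alpha)\,\lambda(x_{\alpha'})\,d\alpha\,d\alpha'.\label{eq:kl}
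\end{align}
Let $\psi(\alpha)=(\sigma^{-2}-x_\alpha^2)/2$, which is concave and nonnegative on $[0,1]$. By (\ref{eq:lam}), the integrand in (\ref{eq:kl}) is at least $\sigma^2s_*\exp(\psi(\alpha)-\psi(\alpha')/2)$. The average of this exponent over the triangle is $\int_0^1\psi(\alpha)(2-3\alpha)\,d\alpha$. This is nonnegative, because $\psi(\alpha)/\alpha$ is nonincreasing, while $\alpha(2-3\alpha)$ has integral zero and changes sign once, from plus to minus. Jensen's inequality gives the lower bound in
\begin{align}
\frac{s_*}2(u-v)^2\le d(u,v)\le\frac{s^*}2(u-v)^2,\qquad s^*:=\frac2{\pi\sigma^2}e^{1/(4\sigma^2)}.\nonumber
\end{align}
The upper bound follows from $\varphi\le\varphi(0)$ and $\lambda(x)\le\lambda(0)e^{x^2/4}$.

For a random input $U\in[-1,1]$ with sign sample $X$, one has $I(U;X)=\min_{|v|\le1}\E\,d(U,v)$. Consequently,
\begin{align}
\frac{s_*}2\var(U)\le I(U;X)\le\frac{s^*}2\var(U).\label{eq:single}
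\end{align}

\textit{Comparison of informations.} Write $Y^s$ for perfect samples at level $s$. The derivative of $I(G;Y^s)$ in $s$ is $\frac12\mmse(G|Y^s)$, which is nonincreasing~\cite{GSV}. For a scalar input, the derivative of $\mmse(U|Y^s)$ is $-\E[\var(U|Y^s)^2]$~\cite{GWSV}. This is at least $-\mmse(U|Y^s)$ when $|U|\le1$. Therefore
\begin{align}
\frac{1-e^{-s}}2\var(U)\le I(U;Y^s)\le\frac s2\var(U).\label{eq:gauss}
\end{align}
An inequality between the informations of two sensors that holds for every scalar input law also holds for $n$ locations and any prior~\cite{KM}. To see this, exchange the sensors at one location at a time, conditioning on all the other outputs.

Let $G$ be finitely supported, let $s<s_*$, and put $t=s/s_*$. Let $X^t$ retain each sign independently with probability $t$. By (\ref{eq:single}) and (\ref{eq:gauss}), $I(G;X^t)\ge I(G;Y^s)$.

Also $I(G;X)\le I(G;Y^S)$ for two choices of $S$. The choice $S=\sigma^{-2}$ works by data processing. When $s^*<1$, the choice $S=-\log(1-s^*)$ works by (\ref{eq:single}) and (\ref{eq:gauss}). Both choices satisfy $S\ge s_*$.

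Now reveal the erased signs one at a time. By the chain rule and (\ref{eq:single}), revealing $X_i$ adds at least $\frac{s_*}2\E\,\var(G_i|X)$ nats. Hence
\begin{align}
(1-t)\frac{s_*}2\mmse(G|X)\le I(G;X)-I(G;X^t)\le I(G;Y^S)-I(G;Y^s)\le\frac{S-s}2\mmse(G|Y^s).\nonumber
\end{align}
Lemma~\ref{lem:minimax} turns this into
\begin{align}
\Pi_1(n,s)\le\frac{S-s}{s_*-s}.\nonumber
\end{align}
The first choice of $S$ proves (i). With the second choice, both $S$ and $s_*$ equal $\frac2{\pi\sigma^2}(1+O(\sigma^{-2}))$ as $\sigma\to\infty$. This proves (iii).

\textit{The converse.} Let $\cG$ consist of the two constant signals with values $1$ and $1-h$. The likelihood-ratio test on perfect samples gives $\cD_1^s(\cG)\le h^2e^{-nsh^2/8}$. With signs, $\cD_1^X(\cG)$ is at least $h^2/4$ times the smallest average probability of error in testing between the two signals. By Chernoff's theorem~\cite[Sec.~11.9]{CT}, that probability is $e^{-n(c_h+o(1))}$ as $n\to\infty$, where
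\begin{align}
c_h\le\max\big\{d(1-\tfrac h2,1),\ d(1-\tfrac h2,1-h)\big\}=\frac{s_*h^2}8+o(h^2)\qquad(h\to0).\nonumber
\end{align}
The last equality follows from (\ref{eq:kl}). If $s>s_*$, fix $h$ so small that $c_h<sh^2/8$. Then $\cD_1^X(\cG)/\cD_1^s(\cG)\to\infty$, which proves (ii).

\end{document}
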